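\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\calF{\mathcal{F}}
\def\calJ{\mathcal{J}}
\def\calM{\mathcal{M}}
\def\calR{\mathcal{R}}
\def\calT{\mathcal{T}}
\def\calW{\mathcal{W}}
\def\W{\overline{\mathcal{W}}}
\def\bmu{\boldsymbol{\mu}}
\def\bnu{\boldsymbol{\nu}}
\def\bx{\mathbf{x}}
\def\bX{\mathbf{X}}
\def\mm{\mathfrak{m}}
\def\1{\mathbf{1}}

\begin{document}

\title{Horizon-Free Sample Complexity of\\ Distributionally Robust Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
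Distributionally robust martingale optimal transport bounds a path-dependent expectation over all martingales whose marginals at $d$ dates are close to given ones. We show that the total number of samples needed to estimate these bounds does not grow with $d$. With $k$ assets, an average tolerance $\varepsilon$ per date, and $N$ samples from all dates combined, the minimax error, uniformly over horizons and bounded payoffs, is of order $\varepsilon^{-1}N^{-1/(k+2)}$ for $k\geq2$. For one asset it is $\varepsilon^{-1}N^{-1/3}(\log N)^{1/6}$, up to a power of $\log\log N$. We obtain these results by finding the minimax rate at which the whole family of marginals of a martingale can be learned, with no smoothness in time or space. The tolerance is essential: for exact martingale optimal transport, a simple Lipschitz payoff requires $d^{3-o(1)}$ samples.
\end{abstract}

\section{Introduction}

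Martingale optimal transport (MOT) bounds the price of a path-dependent claim over all martingales with given marginals \cite{BHP,GHT}. Zhou, Blanchet and Glynn \cite{ZBG} introduced a relaxation, called $\varepsilon$-DRMOT, in which the marginals only have to lie in a Wasserstein ball. They proved that its value can be estimated at rate $n^{-1/2}$ from $n$ independent samples of each of the $d$ marginals. In that analysis every date is paid for separately. The sampling budget is therefore at least proportional to the horizon, and continuous time is out of reach.

We show that this cost can be removed, and we determine what replaces it. The marginals of a martingale increase in convex order, and this fact alone lets nearby dates share their samples. A fixed budget then suffices for every horizon, even if most dates are never observed.

\subsection{The mathematical formulation and its motivation}

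Prices take values in $\Omega=[0,1]^k$ or $\Omega=\RR^k$, with the Euclidean norm. Let $\calW$ be the Wasserstein distance of order one, and write $\mu(u)=\int u\,d\mu$. A sequence $\bmu=(\mu_1,\dots,\mu_d)$ of integrable probability measures on $\Omega$ is a \emph{peacock} \cite{HPRY} if $i\mapsto\mu_i(u)$ is nondecreasing for every convex $u$. By Strassen's theorem \cite{Strassen}, peacocks are exactly the sequences of marginals of martingales. For any two sequences put
\[
\W(\bmu,\bnu)=\frac1d\sum_{i=1}^d\calW(\mu_i,\nu_i).
\]
Let $\calM_{\bmu}(\varepsilon)$ be the set of martingale laws $\pi$ on $\Omega^d$ whose marginals satisfy $\W((\pi_1,\dots,\pi_d),\bmu)\leq\varepsilon$. The $\varepsilon$-DRMOT value of a payoff $f$ is
\[
I_{\bmu}(f,\varepsilon)=\sup_{\pi\in\calM_{\bmu}(\varepsilon)}\EE_\pi[f(\bX)],
\]
and we set it to $0$ if $\calM_{\bmu}(\varepsilon)$ is empty. The case $\varepsilon=0$ is MOT. For $k=1$, gluing optimal couplings shows that $\calM_{\bmu}(\varepsilon)$ is the uncertainty set of \cite{ZBG} with radius $d\varepsilon$. We measure the tolerance per date because it models effects such as bid--ask spreads, which do not shrink when more maturities are listed.

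\subsection{The main goal and our technical contributions}

Our goal is to find the best accuracy that $N$ samples in total can guarantee, whatever the horizon. The answer is governed by
\[
r_N=\begin{cases}N^{-1/3}(\log N)^{1/6},&k=1,\\ N^{-1/(k+2)},&k\geq2.\end{cases}
\]

A) Every peacock on $[0,1]^k$ can be estimated in $\W$ with error $O(r_N)$, uniformly in $d$, with an extra factor $(\log\log N)^{3/2}$ if $k=1$ (Theorem \ref{thm.marginals}). Thus an unbounded horizon costs two extra dimensions. The case of one asset is the hardest, because all spatial scales contribute equally. It uses a nonlinear estimator in which fine scales predict coarse ones.

B) This estimate gives the values of all bounded payoffs at once (Theorem \ref{thm.values}). Accuracy $\eta$ takes $O((\varepsilon\eta)^{-(k+2)})$ samples in total, up to a logarithmic factor if $k=1$. In the present normalization, the bounds of \cite{ZBG} require about $d\,(\varepsilon\eta)^{-\max(k,2)}$ samples.

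C) The rates $r_N$ and $r_N/\varepsilon$ cannot be improved, including the exponent $1/6$. Up to logarithms, a single payoff is already as hard as all of them (Theorems \ref{thm.lower} and \ref{thm.log}). For $\varepsilon=0$ no horizon-free bound exists: almost $d^2$ samples per date can be necessary (Theorem \ref{thm.exact}).

D) The same powers of $N$ are achieved on $\RR^k$ under a moment condition of order greater than $k+2$ (Theorem \ref{thm.noncompact}).

Two gaps remain in the compact case: the iterated logarithm for $k=1$, and the logarithmic factor for a single payoff. Our results concern samples only, and we do not study the cost of solving the optimization problem.

\subsection{Related literature}

The closest work is \cite{ZBG}. Concavity in $\varepsilon$ and the Lipschitz bound of order $1/\varepsilon$ in the marginals come from there; Lemma \ref{lem.perturb} restates them. Guo and Ob\l\'oj \cite{GO} proved consistency of sampled approximations of MOT, with a rate for two dates on the line. MOT is stable in its two marginals on the line \cite{BP,Wiesel} and unstable in higher dimensions \cite{BJ}. Recent papers give quantitative stability under a nondegeneracy condition \cite{MW}, study an entropic problem with a Wasserstein-relaxed marginal \cite{CXZ}, and treat bid--ask constraints \cite{LNST}. Algorithms for many dates and structured payoffs are in \cite{EKK}. We know of no earlier bound on the total sample size that is uniform in the horizon.

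In statistics, part A) is a problem of distributional regression under a shape constraint. M\"osching and D\"umbgen \cite{MD} treat the usual stochastic order. Henzi \cite{Henzi} treats the increasing convex order on the line. Under Lipschitz conditions in both variables he obtains the rate $N^{-1/6}$, up to logarithms, for the distribution functions in the uniform norm, which is a stronger loss than ours. Independent snapshots of a process are also the data of trajectory inference \cite{LZKS}.

Several of our tools are standard: multiscale bounds for $\calW$ \cite{FG,NWB}, wavelet thresholding \cite{DJ}, and moment matching \cite{LNS,CL}. The construction for Theorem \ref{thm.log} is modeled on the lower bound for planar matching \cite{AKT}. The recursion in Proposition \ref{prop.key} is related in spirit to Riesz products and to the construction of Bourgain and Brezis \cite{BB}. Its use for estimation appears to be new.

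\subsection{Organization}

Section \ref{sec.compact} states the results in A)--C), and Section \ref{sec.noncompact} states D). Sections \ref{sec.upper}--\ref{sec.pool} contain the proofs, with supporting results placed after the argument that uses them.

\section{Horizon-Free Estimation: Compact Domains}\label{sec.compact}

The following two assumptions are in force everywhere.

\begin{assumption}
The unknown sequence $\bmu$ is a peacock, and $d\geq2$.
\end{assumption}

\begin{assumption}
We observe $N$ independent pairs $(i_\ell,Y_\ell)$, where $Y_\ell$ has law $\mu_{i_\ell}$ given the date $i_\ell$. Either the dates are uniform on $\{1,\dots,d\}$ \emph{(random design)}, or $N=nd$ and each date is used $n\geq3$ times \emph{(balanced design)}.
\end{assumption}

The balanced design is that of \cite{ZBG}. The random design allows $d>N$. Estimators may be randomized. In this section $\Omega=[0,1]^k$, and $\calF$ is the set of continuous $f:\Omega^d\to[0,1]$. Unless stated otherwise, the positive constants $c,C$ depend only on $k$, and $N$ exceeds a constant depending only on $k$.

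\subsection{Learning All the Marginals}

Put $\bar r_N=r_N(\log\log N)^{3/2}$ if $k=1$, and $\bar r_N=r_N$ if $k\geq2$.

\begin{theorem}\label{thm.marginals}
For every $d$ there is an estimator $\widehat\bmu$ such that $\EE\,\W(\widehat\bmu,\bmu)\leq C\bar r_N$ for every peacock $\bmu$ on $[0,1]^k$.
\end{theorem}

The proof is in Section \ref{sec.upper}.

\begin{remark}
Continuous time is included. Let $(\mu_t)_{0<t\leq1}$ increase in convex order and be observed at independent uniform times. Its averages over $N$ equal intervals form a peacock sampled under the random design. Strassen's theorem gives $\calW(\mu_s,\mu_t)^2\leq|\mu_t(|x|^2)-\mu_s(|x|^2)|$, so averaging costs $O(N^{-1/2})$. Hence $\EE\int_0^1\calW(\widehat\mu_{\lceil Nt\rceil},\mu_t)\,dt\leq C\bar r_N$.
\end{remark}

\subsection{Sample Complexity}

\begin{lemma}\label{lem.perturb}
Let $\varepsilon>0$, suppose that $I_{\bmu}(f,\cdot)$ is finite, and let $\bnu$ be any sequence with $w:=\W(\bmu,\bnu)\leq\varepsilon$. Then
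\[
|I_{\bnu}(f,\varepsilon)-I_{\bmu}(f,\varepsilon)|\leq\frac w\varepsilon\big(I_{\bmu}(f,\varepsilon)-I_{\bmu}(f,0)\big).
\]
\end{lemma}

\begin{proof}
We have $\varnothing\neq\calM_{\bmu}(\varepsilon-w)\subseteq\calM_{\bnu}(\varepsilon)\subseteq\calM_{\bmu}(\varepsilon+w)$. Mixtures of martingale laws are martingale laws and $\calW$ is convex, so $I_{\bmu}(f,\cdot)$ is concave on $[0,\infty)$. Its average slopes on $[\varepsilon-w,\varepsilon]$ and $[\varepsilon,\varepsilon+w]$ are therefore at most its average slope on $[0,\varepsilon]$.
\end{proof}

For $f\in\calF$ the bound $w/\varepsilon$ also holds trivially when $w>\varepsilon$. Theorem \ref{thm.marginals} thus gives our main upper bound.

\begin{theorem}\label{thm.values}
For every $d$, every peacock $\bmu$ on $[0,1]^k$ and every $\varepsilon>0$,
\[
\EE\sup_{f\in\calF}\big|I_{\widehat\bmu}(f,\varepsilon)-I_{\bmu}(f,\varepsilon)\big|\leq\frac{C\bar r_N}{\varepsilon}.
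\]
\end{theorem}

For example, with three samples per date the error tends to zero as $d\to\infty$. Markov's inequality and the inclusions above also give a rule for choosing the tolerance.

\begin{corollary}
Let $\delta\in(0,1)$ and $\varepsilon_N=C\bar r_N/\delta$. With probability at least $1-\delta$, we have $I_{\bmu}(f,0)\leq I_{\widehat\bmu}(f,\varepsilon_N)\leq I_{\bmu}(f,2\varepsilon_N)$ for all $f\in\calF$.
\end{corollary}

\subsection{Optimality}

Below, infima range over all estimators, $\sup_{\bmu}$ ranges over peacocks on $[0,1]^k$ with $d$ dates, and expectations of suprema are outer expectations. Put
\[
h_*=\min\big\{(d/N)^{1/k},\,N^{-1/(k+2)}\big\}.
\]

\begin{theorem}\label{thm.lower}
For every $d\geq2$ and $0<\varepsilon\leq1/32$:
\begin{enumerate}
\item[\emph{(a)}] $\displaystyle\inf_{\widehat\bmu}\sup_{\bmu}\EE\,\W(\widehat\bmu,\bmu)\geq c\,h_*$;
\item[\emph{(b)}] $\displaystyle\inf_{\widehat I}\sup_{\bmu}\EE\sup_{f\in\calF}|\widehat I(f)-I_{\bmu}(f,\varepsilon)|\geq c\min\{1,h_*/\varepsilon\}$;
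\item[\emph{(c)}] there is one $f\in\calF$, depending on $k,N,d,\varepsilon$, such that
\[
\inf_{\widehat I}\sup_{\bmu}\EE\,|\widehat I-I_{\bmu}(f,\varepsilon)|\geq\frac{c}{\log N}\min\{1,h_*/\varepsilon\}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm.log}
Let $k=1$ and $d\geq N^{2/3}$. Then \emph{(a)} holds with $N^{-1/3}(\log N)^{1/6}$ in place of $h_*$, and so does \emph{(b)} if $N^{-1/4}\leq\varepsilon\leq1/32$.
\end{theorem}

Both are proved in Section \ref{sec.lower}. For $k\geq3$ the empirical measure of $n$ samples has expected error $O(n^{-1/k})$ \cite{FG}. In the balanced design, (a) and (b) are then sharp for every pair $(N,d)$. Treating the dates separately is optimal up to $d\approx N^{2/(k+2)}$, and further dates are free.

\subsection{The Need for a Tolerance}

\begin{theorem}\label{thm.exact}
Let $k=1$ and $f(\bx)=\big(\max_{i<d}(x_{i+1}-x_i)-\frac13\big)^+$. Let $0<\kappa\leq1$ and $d\geq C/\kappa^2$. In the balanced design with $n\leq d^{2-\kappa}$,
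\[
\inf_{\widehat I}\sup_{\bmu}\EE\,|\widehat I-I_{\bmu}(f,0)|\geq c\kappa .
\]
\end{theorem}

Thus $d^{3-\kappa}$ samples do not give constant accuracy for exact MOT, although Theorem \ref{thm.values} applies to this payoff for each $\varepsilon>0$. The proof, in Section \ref{sec.exact}, uses marginals on four points.

\section{Horizon-Free Estimation: Non Compact Domains}\label{sec.noncompact}

Now let $\Omega=\RR^k$. The corresponding results of \cite{ZBG} assume a square-exponential moment. A polynomial moment is enough here.

\begin{assumption}\label{as.moment}
$\mu_d(|x|^p)\leq M_p<\infty$ for some $p>k+2$.
\end{assumption}

Put $r_N'=N^{-1/3}\log N$ if $k=1$, and $r_N'=r_N$ if $k\geq2$.

\begin{theorem}\label{thm.noncompact}
Under Assumption \ref{as.moment} there are an estimator $\widehat\bmu$ and constants $C,C'$, depending only on $k,p,M_p$, with the following properties.
\begin{enumerate}
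\item[\emph{(a)}] $\EE\,\W(\widehat\bmu,\bmu)\leq Cr_N'$.
\item[\emph{(b)}] If $\delta\in(0,1)$ and $Cr_N'/\delta\leq\varepsilon\leq1$, then with probability at least $1-\delta$,
\[
|I_{\widehat\bmu}(f,\varepsilon)-I_{\bmu}(f,\varepsilon)|\leq\frac{C'r_N'}{\delta\varepsilon}
\quad\text{for all Borel $f$ with }|f(\bx)|\leq1+\frac1d\sum_{i=1}^d|x_i|.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec.pool}.

\section{Proof of Theorem \ref{thm.marginals}}\label{sec.upper}

We first pass to continuous time. Put $\mu_t=\mu_{\lceil dt\rceil}$ for $0<t\leq1$ and $\mm(dt,dx)=dt\,\mu_t(dx)$. Attach to each observation an independently drawn time $T_\ell$, uniform on $((i_\ell-1)/d,i_\ell/d]$. In both designs the laws of the pairs $(T_\ell,Y_\ell)$ average to $\mm$. So for bounded $u$,
\begin{equation}\label{eq.unbiased}
\frac1N\sum_\ell u(T_\ell,Y_\ell)\quad\text{has mean $\mm(u)$ and variance at most $\mm(u^2)/N$.}
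\end{equation}

For $k\geq2$, Theorem \ref{thm.marginals} is a special case of Theorem \ref{thm.noncompact}(a), whose proof uses nothing from this section except \eqref{eq.unbiased}. Let $k=1$. The data contain three disjoint groups of equal size, at least $N/5$, each satisfying \eqref{eq.unbiased}. At the cost of a constant we let $N$ denote the size of a group. Write $L=\log N$. Norms are taken on $(0,1]\times\RR$.

\medskip\noindent\textbf{The expansion.} Let
\[
G(t,x)=\mu_t((-\infty,x])\1\{x<1\},\qquad U(t,x)=\int_{-\infty}^xG(t,y)\,dy,\qquad \rho=\partial_tU\ \text{ on }(0,1)\times\RR .
\]
For $x\leq1$, $U(t,x)$ is the put price $\int(x-y)^+\mu_t(dy)$. For $x\geq1$ it does not depend on $t$. By convex order, \emph{$\rho$ is a nonnegative measure of mass at most one}, carried by $(0,1)\times[0,1]$.

It suffices to estimate $G$ in $L^1$. Indeed, given $\widehat G$, choose $\widehat\bmu$ on $[0,1]$ whose associated function is closest to $\widehat G$, up to $1/N$. On the line $\calW$ is the $L^1$ distance between distribution functions, so
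\begin{equation}\label{eq.project}
\W(\widehat\bmu,\bmu)\leq\min\{1,\,2\|\widehat G-G\|_1+1/N\}.
\end{equation}

Take an orthonormal wavelet basis of $L^2(\RR)$ whose wavelet $\psi$ and scaling function are $C^2$ and supported in $[-a,a]$, with $a$ an integer \cite{Daub}. Let $\Psi$ be the compactly supported primitive of $\psi$. For $A=(l2^{-j},(l+1)2^{-j}]$ put
\[
\psi_A(x)=\psi(2^jx-l),\qquad\Psi_A(x)=\Psi(2^jx-l),\qquad A^*=[(l-a)2^{-j},(l+a)2^{-j}].
\]
Write $G=\sum_{j\geq0}G_j$, where $G_j(t,\cdot)$ is the component of level $j$:
\begin{equation}\label{eq.Gj}
G_j(t,x)=\sum_{|A|=2^{-j}}\big(\Psi_A(1)-\mu_t(\Psi_A)\big)\psi_A(x).
\end{equation}
We include in $G_0$ the finitely many scaling terms, which have the same form with a bounded primitive.

For $j,m\geq0$ let $\calR_j^m$ be the partition of $Q=(0,1]\times(-a-1,a+2]$ into dyadic rectangles $R=K\times A$ with $|K|=2^{-j-m}$ and $|A|=2^{-j}$. Let $H_K$ equal $1$ on the left half of $K$, $-1$ on the right half, and $0$ elsewhere. Let $\Lambda_K(t)=\operatorname{dist}(t,K^c)/|K|$, and put
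\[
R^*=K\times A^*,\qquad b_R(t,x)=H_K(t)\psi_A(x),\qquad\chi_R(t,x)=\Lambda_K(t)\psi'(2^jx-l).
\]
Both functions vanish off $R^*$, and the sets $R^*$, $R\in\calR_j^m$, have bounded overlap. The $b_R$ are orthogonal, with $\|b_R\|_2^2=|R|$. Let $E_i$ denote averaging in $t$ over dyadic intervals of length $2^{-i}$. Then $(E_{j+m+1}-E_{j+m})G_j=\sum_{R\in\calR_j^m}c_Rb_R$, with analogous scaling terms if $j=0$, where
\begin{equation}\label{eq.coef}
c_R=-2^{j+m}\int H_K\Psi_A\,d\mm=\frac{2^{-m}}{|R|}\int\chi_R\,d\rho .
\end{equation}
The first formula follows from \eqref{eq.Gj}. The second follows from $c_R=|R|^{-1}\iint Gb_R$ by one integration by parts in each variable.

Let $\widehat G_{j,m}$ be the unbiased estimator of $E_{j+m}G_j$ given by \eqref{eq.unbiased} and \eqref{eq.Gj}. It has support in a fixed bounded set, and for each $t$ it lies in the wavelet space of level $j$. We have
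\begin{equation}\label{eq.three}
\|G_j\|_1\leq C2^{-j},\qquad\|G_j-E_{j+m}G_j\|_1\leq C2^{-m},\qquad\EE\|\widehat G_{j,m}-E_{j+m}G_j\|_2^2\leq\frac{C2^m}N.
\end{equation}
The first bound follows from \eqref{eq.Gj}. For the second, \eqref{eq.coef} gives $\sum_{R\in\calR_j^{m'}}|R||c_R|\leq C2^{-m'}$, and we sum over $m'\geq m$. For the third, the coefficient attached to $R$ has variance at most $C4^{j+m}\mm(R^*)/N$; multiply by $|R|$ and sum. The scaling terms obey the same bounds, with $K\times\RR$ in place of $R^*$.

\medskip\noindent\textbf{The critical range.} Set
\[
m_*=\lfloor\tfrac13\log_2N\rfloor,\quad m_0=m_*-\lceil\tfrac23\log_2L\rceil,\quad m_1=m_*+\lceil\log_2L\rceil,\quad s=\lceil7\log_2L\rceil,
\]
and $\calJ=\{j:s\leq j\leq m_*-s\}$. The following result is the core of the proof. Its bound contains no power of the number of levels.

\begin{prop}\label{prop.key}
Let $m_0\leq m<m_1$, and let $\calJ'$ be the intersection of $\calJ$ with a residue class modulo $2s$. There are estimators $\widehat c_R$ and an event $\mathcal E$ of probability at least $1-1/N$ such that
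\[
\EE\Big[\1_{\mathcal E}\Big\|\sum_{j\in\calJ'}\sum_{R\in\calR_j^m}(\widehat c_R-c_R)b_R\Big\|_1\Big]\leq C(\log L)^{1/2}(2^mN)^{-1/4}.
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm.marginals} for $k=1$]
Define
\[
\widehat G=\sum_{j\leq m_*,\ j\notin\calJ}\widehat G_{j,m_*}+\sum_{j\in\calJ}\widehat G_{j,m_0}+\sum_{j\in\calJ}\ \sum_{m_0\leq m<m_1}\ \sum_{R\in\calR_j^m}\widehat c_Rb_R .
\]
We use \eqref{eq.three} to bound the expected $L^1$ error. The omitted terms are those with $j>m_*$, and those with $j\in\calJ$ and $m\geq m_1$. They contribute at most $C2^{-m_*}+CL2^{-m_1}\leq CN^{-1/3}$. The first sum has $2s$ terms and contributes at most $CsN^{-1/3}$. The errors in the second sum are orthogonal, so they contribute at most $C(L2^{m_0}/N)^{1/2}\leq Cr_N$.

For the third sum apply Proposition \ref{prop.key} to each $m$ and each of the $2s$ classes. Off an event of probability $O((\log L)^2/N)$, the contribution is at most
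\[
Cs(\log L)^{1/2}\sum_{m\geq m_0}(2^mN)^{-1/4}\leq C(\log L)^{3/2}N^{-1/3}L^{1/6}.
\]
Now apply \eqref{eq.project}.
\end{proof}

\subsection{Proof of the Technical Result Supporting Theorem \ref{thm.marginals}}

The idea is that a nonnegative measure can oscillate only where it has mass. Going from fine to coarse scales, we record in a function $V$ the mass that the oscillations have revealed, and we use $V$ to predict the next coefficients. Each prediction error reveals more mass, so the total mass bounds the sum of all prediction errors. Individual coefficients are noisy, but $V$ is an average over many of them and can be estimated accurately.

\begin{proof}[Proof of Proposition \ref{prop.key}]
Write $\calR_j=\calR_j^m$, $\sigma=(2^m/N)^{1/2}$ and $\varrho=2^{-m}\rho$. Below, $R$ ranges over $\calR_j$ with $j\in\calJ'$. There are at most $L$ such levels and at most $CN$ such rectangles. Since $2^m\leq2^{m_*}L$ and $j\leq m_*-s$,
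\begin{equation}\label{eq.sizes}
N|R|\geq L^{13},\qquad\sigma L^{-2}\leq2^{-m},\qquad\frac{2^{j+m}}N=\frac\sigma{\sqrt{N|R|}}.
\end{equation}
The claimed bound equals $C(2^{-m}\sigma\log L)^{1/2}$. By \eqref{eq.sizes}, errors of order $\sigma/L$ are therefore harmless.

\medskip\noindent\emph{Step 1: noise levels.} Let $p_R=1+\mm(R^*)/|R|$, so that $\sum_{R\in\calR_j}|R|p_R\leq C$. Let $\widehat p_R$ be its empirical version from the first group. By Bernstein's inequality and \eqref{eq.sizes}, with probability at least $1-1/(2N)$,
\[
p_R/2\leq\widehat p_R\leq2p_R\quad\text{for all }R.
\]
From now on we condition on a value of the first group with this property.

The other two groups give independent unbiased estimates $y_R',y_R''$ of $c_R$, through the first formula in \eqref{eq.coef}. Put
\[
y_R=\tfrac12(y_R'+y_R''),\qquad\xi_R=y_R-c_R,\qquad z_R=\tfrac12(y_R'-y_R'').
\]
The variables $\xi_R$ and $z_R$ are centered and have the same variance, which is at most $C\sigma^2p_R$. They are sums of independent terms bounded by $C\sigma$. For $\zeta\in\{\xi_R,z_R\}$, Bernstein's inequality gives $\PP(|\zeta|>u\sigma\sqrt{p_R})\leq2e^{-cu}$ for $u\geq1$. Hence, for a large enough absolute constant $C_0$, the thresholds $w_R=C_0\,\sigma\sqrt{\widehat p_R}\,\log L$ satisfy
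\begin{equation}\label{eq.tail}
\EE\big[\zeta^2\1\{|\zeta|>w_R/2\}\big]\leq w_R^2L^{-10}.
\end{equation}

Call $R\in\calR_j$ \emph{active} if $\widehat p_R\leq L^4$ and $R^*$ is contained in the cell of $\calR_{j-s}$ that contains $R$. For inactive $R$ set $\widehat c_R=y_R$. At each level the inactive rectangles have total area at most $C(L^{-4}+2^{-s})$. By Cauchy--Schwarz, their expected contribution to the error is at most
\[
C\sigma\sum_{R\text{ inactive}}|R|\sqrt{p_R}\leq C\sigma\cdot L\cdot L^{-2}.
\]
From now on all sums are over active rectangles. These satisfy $w_RL^{-10}\leq\tau:=C_0\sigma L^{-8}\log L$.

\medskip\noindent\emph{Step 2: measuring an oscillation.} Let $h_R$ be the Huber function, equal to $e^2/(2w_R)$ for $|e|\leq w_R$ and to $|e|-w_R/2$ otherwise. Put
\[
\gamma_R(e)=\EE\big[h_R(e+\xi_R)-h_R(z_R)\big].
\]
Both functions are convex and $1$-Lipschitz. We claim that
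\begin{equation}\label{eq.gamma}
\tfrac15h_R(e)-\tau\leq\gamma_R(e)\leq|e|+\tau .
\end{equation}
Drop the index $R$. Equality of the two variances and \eqref{eq.tail} give $|\gamma(0)|\leq wL^{-10}/2$, which proves the upper bound. Also $|\gamma'(0)|=|\EE[h'(\xi)-\xi/w]|\leq L^{-10}$. Since $\PP(|\xi|\leq w/2)\geq1/2$, for $e\geq0$ we have
\[
\gamma'(e)-\gamma'(0)\geq\frac{\min(e,w/2)}{2w}\geq\frac{h'(e)}4,
\]
and symmetrically for $e\leq0$. Thus $\gamma(e)\geq h(e)/4-L^{-10}|e|-wL^{-10}/2$. The lower bound follows from $|e|\leq h(e)+w/2$.

\medskip\noindent\emph{Step 3: the recursion.} Fix an absolute constant $\lambda\in(0,1]$ with $\lambda\sum_{R\in\calR_j}|\chi_R|\leq1$ for all $j$. For a bounded function $V$ on $Q$ write $\langle V\rangle_R=|R|^{-1}\int\chi_RV$. Define $\calT_jV$ and $\widehat\calT_jV$ to be constant on each $P\in\calR_{j-s}$, with values
\begin{align*}
\calT_jV|_P&=\frac{1-1/L}{|P|}\Big(\int_PV+\lambda\sum_{R\in\calR_j,\,R\subset P}|R|\,\gamma_R\big(c_R-\langle V\rangle_R\big)\Big),\\
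\widehat\calT_jV|_P&=\frac{1-1/L}{|P|}\Big(\int_PV+\lambda\sum_{R\in\calR_j,\,R\subset P}|R|\,\big[h_R\big(y_R-\langle V\rangle_R\big)-h_R(z_R)\big]\Big).
\end{align*}
Let $\calT$ be either operator. Given $V,V'$, the Lipschitz property provides numbers $\alpha_R\in[-1,1]$ with
\[
(\calT V-\calT V')|_P=\frac{1-1/L}{|P|}\int_P(V-V')\Big(1-\lambda\sum_{R\in\calR_j,\,R\subset P}\alpha_R\chi_R\Big).
\]
The last factor is nonnegative. It has average one on $P$, because each $\chi_R$ in the sum has integral zero and vanishes off $P$. So \emph{both operators are order preserving and nonexpansive in the supremum norm}.

Start from the zero function at index $\max\calJ'+2s$, and for decreasing $j\in\calJ'$ put
\[
V_j=\calT_jV_{j+2s},\qquad\widehat V_j=\widehat\calT_j\widehat V_{j+2s},\qquad e_R=c_R-\langle V_{j+2s}\rangle_R\quad(R\in\calR_j).
\]
Under our conditioning, $V_j$ and $e_R$ are deterministic. The functions $\widehat V_j$ are computed from the data.

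\medskip\noindent\emph{Step 4: the mass bounds the prediction errors.} Let $\bar\varrho_i$ equal $\varrho(P)/|P|$ on each $P\in\calR_i$. Let $R\in\calR_j$. Since $\psi\in C^2$, the function $\chi_R$ oscillates by at most $C2^{-s}$ on each cell of $\calR_{j+s}$. By \eqref{eq.coef} and bounded overlap, for $P\in\calR_{j-s}$,
\[
\sum_{R\in\calR_j,\,R\subset P}|R|\,\big|c_R-\langle\bar\varrho_{j+s}\rangle_R\big|\leq C2^{-s}\varrho(P).
\]
With the upper bound in \eqref{eq.gamma} this gives
\[
\calT_j\bar\varrho_{j+s}\leq(1-1/L)(1+C2^{-s})\bar\varrho_{j-s}+\tau\leq\bar\varrho_{j-s}+\tau .
\]
The recursion starts from $0$, and $\varrho\geq0$. By Step 3 and induction, $V_j\leq\bar\varrho_{j-s}+u\tau$ after $u$ steps. In particular $\int_QV_{\min\calJ'}\leq2^{-m}+CL\tau$. On the other hand, integrating the recursion gives
\[
\int_QV_{\min\calJ'}=\lambda\sum_{j\in\calJ'}(1-1/L)^{u_j}\sum_{R\in\calR_j}|R|\,\gamma_R(e_R),
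\]
where $1\leq u_j\leq L$, so that the discount factors lie in $[1/4,1]$. The lower bound in \eqref{eq.gamma}, together with \eqref{eq.sizes}, now yields
\begin{equation}\label{eq.budget}
\sum_R|R|\,h_R(e_R)\leq C(2^{-m}+L\tau)\leq C2^{-m}.
\end{equation}

\medskip\noindent\emph{Step 5: $\widehat V_j$ is uniformly close to $V_j$.} Fix $P\in\calR_{j-s}$ and let $Z_P=(\widehat\calT_jV_{j+2s}-\calT_jV_{j+2s})|_P$. This is a centered function of $2N$ independent observations. As a function of any one of them, it varies by at most $\beta=C4^{-s}2^{j+m}/N$, since $|R|/|P|=4^{-s}$. Moreover, it is constant while that observation stays outside the union $S_P$ of the sets $R^*$ over active $R\in\calR_j$ in $P$.

The Doob martingale of $Z_P$ therefore has increments bounded by $\beta$. Its $\ell$-th conditional variance is at most $\beta^2\,\PP((T_\ell,Y_\ell)\in S_P)$. Since $\mm(S_P)\leq2L^4|P|$, these variances sum to at most
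\[
v=4\beta^2L^4N|P|=C\sigma^2L^44^{-s},
\]
and $\beta\leq\sqrt v$. Freedman's inequality \cite{Freedman} states that $\PP(|Z_P|\geq u)\leq2\exp(-u^2/(2v+2\beta u))$. Take $u=L^2\sqrt v$ and a union bound over all $P$ and $j$. With probability at least $1-1/(2N)$, every $|Z_P|$ is at most $C\sigma L^42^{-s}$. This event, intersected with that of Step 1, is $\mathcal E$. Since $\widehat\calT_j$ is nonexpansive, on $\mathcal E$ we have
\begin{equation}\label{eq.Vhat}
\max_j\|\widehat V_j-V_j\|_\infty\leq C\sigma L^52^{-s}\leq C\sigma L^{-2}.
\end{equation}

\medskip\noindent\emph{Step 6: the estimator.} For active $R\in\calR_j$, let $\widehat c_R$ be the point of $[y_R-w_R,y_R+w_R]$ nearest to $\langle\widehat V_{j+2s}\rangle_R$. Define $\widetilde c_R$ in the same way from $V_{j+2s}$. By \eqref{eq.Vhat}, $|\widehat c_R-\widetilde c_R|\leq C\sigma L^{-2}$ on $\mathcal E$. Replacing $\widehat c_R$ by $\widetilde c_R$ thus costs at most $C\sigma/L$ in $L^1$.

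If $|\xi_R|\leq w_R$, the interval contains $c_R$, so $|\widetilde c_R-c_R|\leq\min(|e_R|,2w_R)$. Otherwise $|\widetilde c_R-c_R|\leq2|\xi_R|$. Using $\min(e^2,4w_R^2)\leq4w_Rh_R(e)$ and \eqref{eq.tail}, we get
\begin{equation}\label{eq.mse}
\EE(\widetilde c_R-c_R)^2\leq4w_R\big(h_R(e_R)+\tau\big).
\end{equation}
For $u\geq0$ let $\mathcal A_u$ consist of the active $R$ with $2^u\leq p_R<2^{u+1}$. The union of the sets $R^*$, $R\in\mathcal A_u$, has area at most $C2^{-u}$. This is trivial for $u=0$. For $u\geq1$ it follows from the Vitali covering lemma, because these rectangles have a common aspect ratio and $\mm(R^*)\geq2^{u-1}|R|$. On $\mathcal A_u$ we have $w_R\leq C2^{u/2}\sigma\log L$. By Cauchy--Schwarz, orthogonality, \eqref{eq.mse} and \eqref{eq.budget},
\[
\EE\Big\|\sum_{R\in\mathcal A_u}(\widetilde c_R-c_R)b_R\Big\|_1\leq C2^{-u/2}\big(2^{u/2}\,2^{-m}\sigma\log L\big)^{1/2}.
\]
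Summing over $u$ completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm.lower} and \ref{thm.log}}\label{sec.lower}

We use three standard facts.

\smallskip\noindent(F1) Draw $\theta$ from a prior and the data from $\bmu^\theta$. Then draw $\theta'$ from the posterior, conditionally independently of $\theta$. Since $\theta$ and $\theta'$ have the same joint law with the data, the Bayes risk in any pseudometric is at least half the expected distance between them.

\smallskip\noindent(F2) Suppose two priors give data laws within total variation $1/4$. Suppose also that a real parameter has means differing by $\Delta$ under the two priors, and standard deviation at most $\Delta/12$ under each. Then its minimax absolute error is at least $\Delta/16$. This follows from Chebyshev's inequality and the reduction to testing.

\smallskip\noindent(F3) For every integer $L\geq1$ there are two symmetric probability measures on $[-1,1]$ with the same first $L$ moments, whose integrals of $|\theta|$ differ by at least $c/L$ (\cite{LNS}; \cite[Lemma 1]{CL} with Bernstein's theorem on polynomial approximation of $|\theta|$).

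\smallskip
The next lemma turns differences of marginals into differences of values. It gives the adversary a place where the whole tolerance can be spent at the best possible rate. Write $x^1$ for the first coordinate of $x$, and let $e_1$ be the first unit vector. Call $\bmu$ \emph{admissible} if $\mu_i=\frac14\delta_0+\nu_i$, where the nonnegative measures $\nu_i$ increase in convex order and give no mass to $\{0<x^1<1/4\}$. Call $g=(g_1,\dots,g_d)$ a \emph{test} if each $g_i$ is $1$-Lipschitz, is bounded by $4\varepsilon$, and vanishes on $\{x^1\leq1/4\}$. Put $\bmu(g)=d^{-1}\sum_i\mu_i(g_i)$ and $g_0(x)=(4\varepsilon-|x-4\varepsilon e_1|)^+$.

\begin{lemma}\label{lem.absorb}
Let $0<\varepsilon\leq1/32$. For admissible $\bmu$ and a test $g$,
\begin{equation}\label{eq.absorb}
\sup_{\pi\in\calM_{\bmu}(\varepsilon)}\EE_\pi\Big[\frac1d\sum_{i=1}^d(g_0+g_i)(X_i)\Big]=\varepsilon+\bmu(g).
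\end{equation}
Consequently, if $\bmu,\bmu'$ are admissible and $\Delta=|\bmu(g)-\bmu'(g)|$, then $\W(\bmu,\bmu')\geq\Delta$, and some $f\in\calF$ satisfies $|I_{\bmu}(f,\varepsilon)-I_{\bmu'}(f,\varepsilon)|=\Delta/(8\varepsilon)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
Let $D$ be the largest even integer not exceeding $\min\{d,N^{2/(k+2)}\}$, and put
\[
q=\max\big\{\lceil(4N/D)^{1/k}\rceil,\lceil1/(32\varepsilon)\rceil\big\},\qquad h=\frac1{8q},\qquad M=\frac{q^kD}2 .
\]
Then $D\leq q^2$, $M\geq2N$, and $c\min(\varepsilon,h_*)\leq h\leq4\varepsilon$. Split the dates into consecutive blocks $1,\dots,D$ of length $b=\lfloor d/D\rfloor$, followed by a possibly empty block $D+1$. Note that $d/2\leq bD\leq d$.

Let $Z=\{\frac14+(4l-2)h:1\leq l\leq q\}$. For $z\in Z^k$ put $S_z=\frac12\delta_{z-he_1}+\frac12\delta_{z+he_1}-\delta_z$. For $t\in[0,1]$ put
\begin{equation}\label{eq.reservoir}
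\Gamma_t=\Big(\frac{1-t}2(\delta_{1/4}+\delta_{3/4})+\frac t2(\delta_0+\delta_1)\Big)\otimes\operatorname{Unif}(Z^{k-1}).
\end{equation}
The parameters are the $M$ numbers $\theta_{u,z}\in[-1,1]$, with $u\leq D$ even and $z\in Z^k$. For odd $u$ set $\theta_{u,z}=0$. At every date $i$ of block $u$ let
\[
\mu_i^\theta=\frac14\delta_0+\frac14\Gamma_{(u-1)/D}+\frac1{4q^k}\sum_{z\in Z^k}\big(2\delta_z+(1-\theta_{u,z})S_z\big).
\]

These are probability measures, and we check that $\bmu^\theta$ is admissible. Let $v$ be the restriction of a convex function to one of the $q^{k-1}$ lattice lines parallel to $e_1$. Put $\Xi=v(0)+v(1)-v(\frac14)-v(\frac34)\geq0$. Then $S_z(v)\geq0$, and comparing slopes gives
\[
\sum_{z\text{ on the line}}S_z(v)\leq\frac h2\big(v'(\tfrac34)-v'(\tfrac14)\big)\leq2h\Xi ,
\]
with one-sided derivatives. From one block to the next, the contribution of this line to the integral therefore increases by at least
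\[
\frac{\Xi}{8Dq^{k-1}}-\frac{2h\Xi}{4q^k}=\frac{\Xi}{8q^{k-1}}\Big(\frac1D-\frac1{2q^2}\Big)\geq0 .
\]

Say that an observation \emph{visits} $(u,z)$ if its date is in block $u$ and its value is in $\{z,z\pm he_1\}$. This triple has mass $1/(2q^k)$ for every $\theta$. Given a visit, the law of the value is affine in $\theta_{u,z}$ and involves no other parameter. Let $\varphi_z(x)=(h-|x-z|)^+$. These tents have disjoint supports, and $\mu^\theta_i(\varphi_z)=h(1+\theta_{u,z})/(4q^k)$ in block $u$.

\smallskip\noindent\emph{Parts (a) and (b).} Let the parameters be independent uniform signs. At least $M-N\geq M/2$ of them are not visited, and these remain uniform under the posterior. So in (F1), $\EE\sum|\theta_{u,z}-\theta_{u,z}'|\geq M/2$. The test equal to $\sum_z\operatorname{sign}(\theta_{u,z}-\theta_{u,z}')\varphi_z$ in block $u$ gives
\[
\Delta=\frac bd\cdot\frac h{4q^k}\sum|\theta_{u,z}-\theta_{u,z}'|\geq\frac h{16M}\sum|\theta_{u,z}-\theta_{u,z}'| .
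\]
Hence $\EE\Delta\geq h/32$. Lemma \ref{lem.absorb} and (F1) give (b). Taking $\varepsilon=1/32$, they also give (a).

\smallskip\noindent\emph{Part (c).} Take
\[
f(\bx)=\frac1{4\varepsilon d}\Big(\sum_{i=1}^dg_0(x_i)+\sum_{i\text{ in an even block}}\ \sum_z\min\{\varphi_z(x_{i-b}),\varphi_z(x_i)\}\Big).
\]
Since $g_0+\sum_z\varphi_z\leq4\varepsilon$, we have $f\in\calF$. We claim that
\begin{equation}\label{eq.single}
I_{\bmu^\theta}(f,\varepsilon)=\frac14+\frac h{32\varepsilon}\cdot\frac{bD}d\cdot\frac1M\sum_{u\text{ even},\,z}(1-\theta_{u,z}^-).
\end{equation}
For the upper bound, replace each minimum by $\varphi_z(x_i)$ if $\theta_{u,z}<0$, and by $\varphi_z(x_{i-b})$ otherwise. Then apply \eqref{eq.absorb}.

For the lower bound, subtracting the common part of two measures preserves convex order. By Strassen's theorem, consecutive blocks can therefore be coupled by a martingale that leaves their common mass in place. Use these couplings for the $\nu_i$, keep the path constant within blocks, and move the remaining mass $\frac14$ from $0$ to $4\varepsilon e_1$ at all dates. This law lies in $\calM_{\bmu^\theta}(\varepsilon)$ and attains \eqref{eq.single}.

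Now draw the parameters independently from either measure in (F3), with $L=\lceil\log N\rceil$. The law of the pattern of visits does not depend on $\theta$. Given a pattern in which no parameter is visited more than $L$ times, the data have the same law under both priors. Each parameter receives at most $N/(4M)\leq1/8$ visits on average. The total variation distance is thus at most
\[
M\big(N/(4M)\big)^{L+1}\leq N8^{-L}\leq1/N.
\]
The average in \eqref{eq.single} has standard deviation at most $M^{-1/2}$, and its two means differ by at least $c/L$. Fact (F2) gives (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.log}]
Let $\omega$ be the piecewise linear function with values $0,-1,2,-1,0$ at $0,\frac14,\frac12,\frac34,1$, extended by zero. It is orthogonal to affine functions. For a $4$-adic interval $A$, let $\omega_A$ be its copy on $A$, with the same height. The $\omega_A$ are mutually orthogonal, because $\omega_A$ is affine on every smaller $4$-adic interval.

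We use all such $A\subset[\frac14,\frac34]$ with $N^{-3/10}\leq|A|\leq N^{-1/4}$. These have $J\asymp\log N$ different lengths. Put $\alpha=c_0(NJ)^{-1/3}$, with a small constant $c_0$, and $\delta=64\alpha J$. For each $A$, partition $(0,1]$ into equal intervals $K$ with $\delta|A|\leq|K|\leq2\delta|A|$. Since $d\geq N^{2/3}$, we have $d|K|\geq cN^{1/30}$. So for large $N$, at most $2d|K|$ of the points $i/d$ lie in $K$, and $d^{-1}\sum_i\Lambda_K(i/d)^2\geq c|K|$, with the tent $\Lambda_K$ of Section \ref{sec.upper}.

Let $F^0(t,\cdot)$ be the distribution function of $\frac14\delta_0+\frac14\Gamma_t+\1_{[1/4,3/4]}\,dx$, with $\Gamma_t$ as in \eqref{eq.reservoir}. For signs $\theta_{K,A}$ put
\[
F^\theta(t,x)=F^0(t,x)+\alpha\sum_{K,A}\theta_{K,A}\Lambda_K(t)\omega_A(x),
\]
and let $\mu_i^\theta$ have distribution function $F^\theta(i/d,\cdot)$. The density changes by at most $C\alpha N^{3/10}\leq1/2$, so this is a probability measure. The perturbation does not affect the mean, nor put prices with strikes outside $[\frac14,\frac34]$. For strikes inside, the unperturbed put price grows in $t$ at rate $1/32$, and the perturbation changes this rate by at most $2\alpha J/\delta=1/32$. Hence $\bmu^\theta$ is admissible.

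Flipping one sign changes the law of the data by a Kullback--Leibler divergence of at most $CN|K|\alpha^2/|A|\leq CNJ\alpha^3=Cc_0^3$. Choose $c_0$ so that the total variation distance is at most $1/2$. Under the uniform prior, any guess of $\theta_{K,A}$ is then wrong with probability at least $1/4$. In particular this holds for the guess $\theta'_{K,A}$ in (F1).

Let $B=F^\theta(i/d,x)-F^{\theta'}(i/d,x)$, with $i$ and $x\in[0,1]$ uniform and independent. Orthogonality gives $\EE B^2\geq c\alpha^2J$. At each point, both $F^\theta-F^0$ and $F^{\theta'}-F^0$ are Rademacher sums with at most $J$ terms of size at most $\alpha$. Hence $\EE B^4\leq C\alpha^4J^2$. By H\"older's inequality,
\[
\EE\,\W(\bmu^\theta,\bmu^{\theta'})=\EE|B|\geq\frac{(\EE B^2)^{3/2}}{(\EE B^4)^{1/2}}\geq c\alpha\sqrt J\geq cN^{-1/3}(\log N)^{1/6}.
\]
With (F1) this proves the claim about (a).

For (b), fix $\theta,\theta'$ and $i$. The function $B(\cdot)$ has integral zero on each of the longest intervals $A$. On each of them, let $g_i'$ be half the difference between $\operatorname{sign}B$ and its average there, and let $g_i$ vanish at the endpoints. Put $g_i=0$ off $[\frac14,\frac34]$. Since $|A|\leq N^{-1/4}\leq\varepsilon$, this defines a test. Integration by parts gives $\Delta=\frac12\W(\bmu^\theta,\bmu^{\theta'})$. Lemma \ref{lem.absorb} and (F1) finish the proof.
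\end{proof}

\subsection{Proof of the Technical Result Supporting Theorems \ref{thm.lower} and \ref{thm.log}}

\begin{proof}[Proof of Lemma \ref{lem.absorb}]
The function $g_0$ vanishes off $\{0<x^1<1/4\}$. So $g_0+g_i$ is $1$-Lipschitz and $\mu_i(g_0)=0$, which gives the upper bound in \eqref{eq.absorb}. The sequence $\frac14\delta_{4\varepsilon e_1}+\nu_i$ is a peacock within distance $\varepsilon$ of $\bmu$, and any martingale with these marginals attains the bound. The inequality $\W(\bmu,\bmu')\geq\Delta$ holds because the $g_i$ are $1$-Lipschitz. For the last assertion take $f(\bx)=\frac12+(8\varepsilon d)^{-1}\sum_i(g_0+g_i)(x_i)$.
\end{proof}

\section{Proof of Theorem \ref{thm.exact}}\label{sec.exact}

\begin{proof}[Proof of Theorem \ref{thm.exact}]
Let $A=2\delta_0-4\delta_{1/3}+2\delta_{2/3}$, $B=\delta_{1/3}-2\delta_{2/3}+\delta_1$ and $w=1/(100d)$. Take $\theta_i\in[-1,1]$ for even $i<d$, and $\theta_i=0$ otherwise. Put
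\[
\mu_i^\theta=\operatorname{Unif}\{0,\tfrac13,\tfrac23,1\}+w(i-1)(A+B)+w\theta_iB .
\]
Every atom has mass at least $1/5$. Moreover $\mu_{i+1}^\theta-\mu_i^\theta=wA+w_iB$, where $w_i=w(1+\theta_{i+1}-\theta_i)\in[0,2w]$. Both $A$ and $B$ are nonnegative on convex functions, so $\bmu^\theta$ is a peacock.

Consider a martingale with these marginals. The states $0$ and $1$ are absorbing. So $f$ equals $1/3$ if the path jumps from $\frac13$ to $1$, which can happen at most once, and $f=0$ otherwise. Let $p_i$ be the probability of this jump at step $i$. Conditional Jensen's inequality at the other states gives
\[
\tfrac23p_i\leq(wA+w_iB)\big((x-\tfrac13)^+\big)=\tfrac23w,\qquad\tfrac13p_i\leq(wA+w_iB)\big((x-\tfrac23)^+\big)=\tfrac13w_i .
\]
The value $p_i=\min(w,w_i)$ can be attained at all steps by a Markov martingale. Send mass $3p_i$ from $\frac13$ to $\{0,1\}$, which realizes $p_i(A+B)$. Realize the remainder $(w-p_i)A+(w_i-p_i)B$ by symmetric moves to neighboring states. At most $4w\leq1/5$ leaves any state. Therefore
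\[
I_{\bmu^\theta}(f,0)=\frac13\sum_{i<d}\min(w,w_i)=\frac w3\Big(d-1-\sum_i|\theta_i|\Big).
\]

Draw the free parameters independently from either measure in (F3), with $L=\lceil2/\kappa\rceil$. The two means of the value differ by at least $c\kappa$, and its standard deviation is at most $d^{-1/2}$.

At an even date $i<d$ we have $d\mu_i^\theta/d\mu_i^0=1+\theta_iv$, with $\mu_i^0(v)=0$ and $|v|\leq1/(10d)$. Expand the likelihood ratio $\prod_{\ell\leq n}(1+\theta_iv(Y_\ell))$ of the samples from this date. The products of distinct factors $v(Y_\ell)$ are orthogonal under $(\mu_i^0)^{\otimes n}$, and the terms of degree at most $L$ agree under the two priors. The total variation distance at this date is therefore at most
\[
\Big(\sum_{l>L}\binom nl(10d)^{-2l}\Big)^{1/2}\leq\Big(\sum_{l>L}\big(d^{-\kappa}/100\big)^l\Big)^{1/2}\leq\frac1{9d}.
\]
The dates are independent, so the total distance is at most $1/9$. Fact (F2) applies once $d\geq C/\kappa^2$.
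\end{proof}

\section{Proof of Theorem \ref{thm.noncompact}}\label{sec.pool}

The estimator pools dates over windows whose length depends on the spatial scale. Constants may now depend on $k,p,M_p$.

\begin{proof}[Proof of Theorem \ref{thm.noncompact}]
Let $B$ be the centered cubic B-spline. It is nonnegative, $C^2$ and compactly supported, and its integer translates sum to one. It satisfies $B(x)=\sum_{|l|\leq2}\beta_lB(2x-l)$ with $\beta=\frac18(1,4,6,4,1)$. For $j\geq0$ and $q\in\ZZ^k$ put
\[
\varphi_{j,q}(x)=\prod_{l=1}^kB(2^jx^l-q^l),\qquad\omega_{0,q}=1+|q|,\qquad\omega_{j,q}=2^{-j}\quad(j\geq1).
\]

Let $g$ be $1$-Lipschitz with $g(0)=0$, and let $S_jg=\sum_qg(2^{-j}q)\varphi_{j,q}$. Then $|g-S_jg|\leq C2^{-j}$. By the refinement equation, the coefficient of $\varphi_{j,q}$ in $S_{j-1}g$ is a convex combination of values of $g$ at points within $C2^{-j}$ of $2^{-j}q$. So $S_jg-S_{j-1}g$ has coefficients of size at most $C2^{-j}$. Kantorovich duality gives, for $J=\lfloor(\log_2N)/(k+2)\rfloor$,
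\begin{equation}\label{eq.multi}
\calW(\mu,\nu)\leq C2^{-J}+C\sum_{j\leq J}\sum_q\omega_{j,q}\,|\mu(\varphi_{j,q})-\nu(\varphi_{j,q})| .
\end{equation}

Next we bound the variation in time. For any signs, the Hessian of $u=\sum_q\pm\omega_{j,q}\varphi_{j,q}$ has norm at most $C2^j(1+|x|)$. Hence $C2^j\Phi-u$ is convex, where $\Phi(x)=(1+|x|^2)^{3/2}$. Choose the signs separately at each step and telescope. Since $p>3$,
\begin{equation}\label{eq.variation}
\sum_{i<d}\sum_q\omega_{j,q}\,|\mu_{i+1}(\varphi_{j,q})-\mu_i(\varphi_{j,q})|\leq C2^j\big(\mu_d(\Phi)-\mu_1(\Phi)\big)\leq C2^j .
\end{equation}

For $j\leq J$, split $(0,1]$ into $n_j=\lceil(N2^{j(4-k)})^{1/3}\rceil$ equal windows; here $N2^{j(4-k)}\geq1$. For $t$ in a window $K$ put
\[
\widehat a_{j,q}(t)=\frac{n_j}N\sum_\ell\1\{T_\ell\in K\}\varphi_{j,q}(Y_\ell),\qquad\bar\mu_K=n_j\int_K\mu_t\,dt .
\]
By \eqref{eq.unbiased}, $\widehat a_{j,q}(t)$ has mean $\bar\mu_K(\varphi_{j,q})$ and variance at most $n_j\bar\mu_K(\varphi_{j,q})/N$. Convex order gives $\bar\mu_K(|x|^p)\leq M_p$. By Cauchy--Schwarz and $p>k+2$,
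\[
\sum_q\omega_{j,q}\sqrt{\bar\mu_K(\varphi_{j,q})}\leq C\Big(\sum_q\frac{\omega_{j,q}^2}{(1+2^{-j}|q|)^p}\Big)^{1/2}\leq C2^{j(k/2-1)} .
\]
The integrated bias is at most $1/n_j$ times the left side of \eqref{eq.variation}. Therefore
\begin{equation}\label{eq.level}
\EE\int_0^1\sum_q\omega_{j,q}\,|\widehat a_{j,q}(t)-\mu_t(\varphi_{j,q})|\,dt\leq\frac{C2^j}{n_j}+C2^{j(k/2-1)}\sqrt{\frac{n_j}N}\leq C\Big(\frac{2^{j(k-1)}}N\Big)^{1/3}.
\end{equation}

Let $\widehat\bmu$ minimize, up to $1/N$, the criterion
\[
\mathcal D(\bnu)=\int_0^1\sum_{j\leq J}\sum_q\omega_{j,q}\,\big|\widehat a_{j,q}(t)-\nu_{\lceil dt\rceil}(\varphi_{j,q})\big|\,dt .
\]
Searching over finitely supported measures with rational atoms and weights makes this choice measurable. By \eqref{eq.multi},
\[
\W(\widehat\bmu,\bmu)\leq C\big(2^{-J}+2\mathcal D(\bmu)+1/N\big).
\]
The sum of \eqref{eq.level} over $j\leq J$ is $O(N^{-1/3}\log N)$ for $k=1$ and $O(N^{-1/(k+2)})$ for $k\geq2$. This proves (a).

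For (b), Markov's inequality gives $\W(\widehat\bmu,\bmu)\leq Cr_N'/\delta\leq\varepsilon$ with probability at least $1-\delta$. The growth condition gives $|I_{\bmu}(f,\varepsilon')|\leq1+M_p^{1/p}+\varepsilon'$ for every $\varepsilon'\geq0$. Lemma \ref{lem.perturb}, whose proof does not use compactness, completes the argument.
\end{proof}

\end{document}
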